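# A Short Proof of the Sample Average Approximation Bound for Risk Adjusted Budget Allocation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Hu, Homem-de-Mello and Mehrotra on the exponential convergence of sampled feasible regions under multivariate stochastic dominance constraints. As in that theorem, the samples are independent and identically distributed, and the misallocation function is bounded and Lipschitz on a compact decision set containing the benchmarks. The proof rests on one observation: on a cube of half the size, a bounded Lipschitz family is the average of a single function and a rescaled family of the same kind. The Cauchy–Schwarz inequality then replaces the usual discretization argument. We obtain a bound whose prefactor depends on neither the tolerance nor the sample size, and we recover the original theorem with its stated constants for every positive tolerance.

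**Key Words:** Sample Average Approximation, Stochastic Dominance, Stochastic Programming, Large Deviations, Chaining

## 1 Introduction

Optimization problems with expected value constraints are commonly solved by replacing each expectation with a sample average. A basic question about this sample average approximation (SAA) is how quickly the sampled feasible region approaches the true one. Wang and Ahmed (2008) study this question for an expected value constraint. Stochastic dominance constraints, introduced into optimization by Dentcheva and Ruszczyński (2003), amount to a continuum of such constraints, and Hu et al. (2012) analyze their SAA in the multivariate case. Oliveira and Thompson (2017) treat expected value constraints under heavier tails. Light (2026) gives finite-sample guarantees for relaxed dominance relations between two fixed distributions.

Hu et al. (2011) combine dominance constraints with a robust weighted sum objective in a model of budget allocation. Their main theoretical result, Theorem 1, bounds the probability that the sampled region lies between the $\epsilon$-restriction and the $\epsilon$-relaxation of the true region. Their argument establishes Lipschitz estimates for the true and sampled constraint functions and builds two nets with mesh proportional to $\epsilon$. It then applies the inequality of Hoeffding (1963) at level $\epsilon/2$ and transfers the estimate from the nets to all points. We know of no other published argument for this theorem. Passing to $\epsilon/2$ costs a factor of four in the exponent, so for misallocation functions of both signs the argument does not in general reach the stated constant (see Section 3.2).

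In this paper we replace that argument by a single inequality, $\Psi\le 2^p\sqrt{\Psi}$, for a worst-case exponential moment $\Psi$ in dimension $p$. There is no mesh to tune and no approximation error to carry. One Lipschitz estimate and one application of Markov's inequality handle both kinds of constraints and both inclusions. With two or more criteria, the original theorem then follows by comparing constants. One corner of the single-criterion case needs a short additional argument, which we include.

The proof draws on classical ideas. Its exponential moment is that of Chernoff (1952) and Hoeffding (1963), and taking a lower envelope over a cell is the usual bracketing device. Repeated halving is a form of chaining, the standard way to remove a factor $\ln(1/\epsilon)$ from a sample size (see Dudley (1978), and Alon et al. (2026) for a recent refinement). Talagrand (1994) obtains Hoeffding's exponent uniformly over classes of polynomial entropy, by a much deeper argument and with unspecified constants. We have not found the recursion of Lemma 1 in the literature. Unlike ordinary chaining, it writes each function as a convex combination of functions with the same range, so nothing is lost in the exponent.

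Section 2 recalls the model and its assumptions. Section 3 states the two convergence theorems and discusses their constants. Section 4 concludes, and Appendix A contains the proofs.

## 2 Definitions and Models

### 2.1 The Budget Allocation Model

We follow the notation of Hu et al. (2011). There are $n$ sites and $m$ criteria. An allocation $x\in\mathcal X\subseteq\mathbb R^n$ and a random matrix $A$ determine a misallocation vector $M(x,A)\in\mathbb R^m$. The weight region $\mathcal P$ is the convex hull of $v^1,\dots,v^a\in\{w\in\mathbb R^m_+:\|w\|_1=1\}$. The benchmarks are $y^1,\dots,y^q\in\mathcal X$. Their membership in $\mathcal X$ is implicit in Hu et al. (2011), where Assumption (A2) is applied to them.

The assumptions involve constants $D,K,L\ge0$:

**(A1).** $\mathcal X$ is a compact subset of $[-D,D]^n$.

**(A2).** For each $x\in\mathcal X$, $\|M(x,A)\|_\infty\le K$ a.s.

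**(A3).** Almost surely, $\|M(x,A)-M(x',A)\|_\infty\le L\|x-x'\|_\infty$ for all $x,x'\in\mathcal X$.

The original (A3) also requires convexity in $x$, which we do not use. Since $\mathcal X$ is separable, we may discard one null set and assume that (A2) and (A3) hold for every realization of $A$.

### 2.2 Sample Average Approximation

Fix $\iota>0$. For $d=1,\dots,a$ and $k=1,\dots,q$, the integrands of the objective and of the dominance constraints are

$$
F^d(x,A):={v^d}^TM(x,A),\qquad
G^k(x,\eta,w,A):=(w^TM(x,A)-\eta)_+-(w^TM(y^k,A)-\eta)_+-\iota .
$$

Let $A^1,\dots,A^N$ be independent copies of $A$. For a function $h$ of $A$, write $E[h]$ for its mean and $E_N[h]:=\frac1N\sum_{j=1}^N h(A^j)$. For real $\epsilon$, define

$$
S^\epsilon:=\big\{(z,x)\in[-K,K]\times\mathcal X:\ E[F^d]-z\le\epsilon,\ \ E[G^k]\le\epsilon\ \text{ for all } d,\ k,\ (\eta,w)\in[-K,K]\times\mathcal P\big\}.
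$$

Define $S_N^\epsilon$ in the same way with $E_N$ in place of $E$. The true model minimizes $z$ over $S^0$, and its SAA minimizes $z$ over $S_N^0$.

## 3 Convergence Analysis

### 3.1 Convergence

The first theorem is Theorem 1 of Hu et al. (2011). To shorten its statement, put

$$B:=\max\{D,K,1\}\max\{2mK,4L\}.$$

**Theorem 1** *Under (A1)–(A3), for every $\epsilon>0$,*

$$
P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ \ge\ 1-2(a+q)\Big(\frac B\epsilon\Big)^{m+n+1}e^{-\frac{N\epsilon^2}{8(K+\iota)^2}}.
$$

*Consequently, for $\beta\in(0,1]$, this probability is at least $1-\beta$ whenever*

$$
N\ge\frac{8(K+\iota)^2}{\epsilon^2}\ln\Big\{\frac{2(a+q)}\beta\Big(\frac B\epsilon\Big)^{m+n+1}\Big\}.
$$

For $\epsilon\ge2K$ both inclusions always hold. For smaller tolerances the halving argument gives the next bound directly. We prove it in Appendix A.1, and then prove Theorem 1 in Appendix A.2.

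**Theorem 2** *Assume (A1)–(A3) and $0<\epsilon<2K$. Let*

$$
\kappa:=\Big\lfloor \frac{mLD}K\Big\rfloor+1,\qquad J:=\binom{2m-2}{m-1},\qquad C:=4^mJ\,(4\kappa)^{n/2}.
$$

*Then*

$$
P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ \ge\ 1-2(a+q)\,C\,\Big(1-\frac{\epsilon^2}{(2K+\iota)^2}\Big)^{N/2}.
$$

### 3.2 Discussion on the Constants

The constant $C$ does not depend on $\epsilon$. Hence, in the setting of Theorem 2, the sample size

$$N\ge\frac{2(2K+\iota)^2}{\epsilon^2}\ln\frac{2(a+q)C}{\beta}$$

suffices for confidence $1-\beta$, with no factor $\ln(1/\epsilon)$. The homeland security study of Hu et al. (2011) has $m=4$, $n=L=10$ and $D=K=1$. There $C<10^{15}$, whereas $(B/\epsilon)^{m+n+1}>10^{54}$ at $\epsilon=0.01$.

We next explain the remark on the exponent made in Section 1. Lemma 1 of Hu et al. (2011) gives $|G^k|\le2K+\iota$, but the proof of their theorem uses $|G^k|\le K+\iota$. In general $G^k$ ranges over an interval of length $4K$, and Hoeffding's inequality at level $\epsilon/2$ gives the exponent $N\epsilon^2/(32K^2)$. This is smaller than the stated exponent when $\iota<K$. The discrepancy disappears if $M\ge0$, as in their case study. Our proof needs no sign condition.

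The constant $8$ in Theorem 1 cannot be lowered. To see this, take $\mathcal X=[-1,1]^2$, one benchmark $y^1=(-1,0)$, and $M_i(x,A)=Kx_1\xi$ for all $i$, where $\xi=2A_{11}-1\in\{-1,1\}$ has mean $\mu>(\epsilon+\iota)/(2K)$. At $x=(1,0)$ we have $G^1=(K-\eta)\xi-\iota$. Thus $(K,x)\notin S^\epsilon$, while $(K,x)\in S_N^0$ whenever $E_N[\xi]=0$. For even $N$ this event has probability at least $(1-\mu^2)^{N/2}/(N+1)$. The claim follows by taking $N$ large, $\mu$ close to $(\epsilon+\iota)/(2K)$, and $\iota/\epsilon$ and $\epsilon/K$ small.

## 4 Conclusions

For bounded Lipschitz misallocation functions on a compact decision set, the convergence of the sampled feasible region follows from one halving recursion and Markov's inequality. The argument establishes the constants stated by Hu et al. (2011) and removes the tolerance from the prefactor. Lemma 1 makes no reference to stochastic dominance, so it also applies to other bounded Lipschitz families of expected value constraints.

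## A Proofs

### A.1 Proof of Theorem 2

Let $s:=\epsilon/(2K+\iota)\in(0,1)$, and define $\lambda>0$ by $\tanh\lambda=s$. For a measurable function $h$ of $A$ with values in $[-1,1]$, consider the random variable

$$
W(h):=\left(\frac{e^{-\lambda E_N[h]}}{\cosh\lambda-E[h]\sinh\lambda}\right)^{N}\in(0,e^{2\lambda N}].
$$

It has three properties.

**(W1)** $E[W(h)]\le1$. This follows from independence and the chord bound $e^{-\lambda u}\le\cosh\lambda-u\sinh\lambda$ for $|u|\le1$.

**(W2)** $W\big(\frac{h+h'}2\big)\le\sqrt{W(h)W(h')}$. This is the arithmetic–geometric mean inequality for the denominators.

**(W3)** If $E[h]\ge s$ and $E_N[h]\le0$, then $W(h)\ge(\cosh\lambda-s\sinh\lambda)^{-N}=(1-s^2)^{-N/2}$.

Call a family $(h_t)_{t\in T}$ of such functions, with $\emptyset\ne T\subseteq\mathbb R^p$, *regular* if $|h_t-h_{t'}|\le2\|t-t'\|_\infty$ for every realization of $A$. The suprema and infima over $t$ below can be taken over countable dense sets, so they are measurable. All cubes are closed and parallel to the axes.

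**Lemma 1** *If $(h_t)_{t\in T}$ is regular and $T\subseteq\mathbb R^p$ is covered by $c$ unit cubes, then $E[\sup_{t\in T}W(h_t)]\le4^pc$.*

*Proof:* Let $\Psi\le e^{2\lambda N}$ be the supremum of $E[\sup_tW(h_t)]$ over all regular families indexed by a subset of a unit cube in $\mathbb R^p$. It suffices to show that $\Psi\le4^p$.

Take such a family and split its cube into $2^p$ cubes of side $1/2$. Let $Q\neq\emptyset$ be the part of the index set in one of them. On $Q$ the values $h_t$ differ by at most $1$. Therefore $\ell:=\min\{0,\inf_{t\in Q}h_t\}$ satisfies $-1\le\ell\le0$ and $0\le h_t-\ell\le1$ for $t\in Q$. Write

$$
h_t=\tfrac12\big(2\ell+1\big)+\tfrac12\big(2(h_t-\ell)-1\big).
$$

Both functions in parentheses take values in $[-1,1]$. The first does not depend on $t$. The second, indexed by $2t$, is again a regular family on a subset of a unit cube. By (W2), the Cauchy–Schwarz inequality and (W1), we get $E[\sup_{t\in Q}W(h_t)]\le\sqrt{1\cdot\Psi}$. Summing over the small cubes gives $\Psi\le2^p\sqrt\Psi$. □

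We apply the lemma to the function $U(x,\eta,w):=\max\{w^TM(x,A),\eta\}\in[-K,K]$, which represents both kinds of constraints:

$$
G^k=U(x,\eta,w)-U(y^k,\eta,w)-\iota,\qquad F^d-z=U(x,-K,v^d)-z.
$$

With $\mathbf 1$ denoting the vector of ones, use the coordinates

$$
t:=\Big(\frac{mL}{2K}(x+D\mathbf 1),\ \frac{\eta+K}{2K},\ mw_1,\dots,mw_{m-1}\Big)\in\mathbb R^{n+m}.
$$

If $\|t-t'\|_\infty=\Delta$, then $L\|x-x'\|_\infty\le2K\Delta/m$ and $\|w-w'\|_1\le2(m-1)\Delta/m$. Hence

$$
|U(x,\eta,w)-U(x',\eta',w')|\le\max\big\{L\|x-x'\|_\infty+K\|w-w'\|_1,\ |\eta-\eta'|\big\}\le2K\Delta. \tag{A.1}
$$

In particular, $U$ depends on $(x,\eta,w)$ only through $t$.

The range of $t$ is covered by $\kappa^nJ$ unit cubes, and the range of its last $m$ coordinates by $J$ unit cubes. Indeed, the first $n$ coordinates lie in $[0,\kappa]$ and the next lies in $[0,1]$. The remaining ones lie in the unit cube with lower corner $\big((\lceil mw_i\rceil-1)_+\big)_{i<m}$. This corner consists of $m-1$ nonnegative integers with sum at most $m-1$, and there are exactly $J$ such vectors.

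Now suppose that one of the inclusions $S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon$ fails. Then some function

$$
h=\pm\frac{G^k}{2K+\iota}\qquad\text{or}\qquad h=\pm\frac{F^d-z}{2K+\iota}
$$

satisfies $E[h]\ge s$ and $E_N[h]\le0$. The minus sign corresponds to the first inclusion and the plus sign to the second. Fix one of the $2(a+q)$ choices of sign and index. We have $h=(h'+h'')/2$, where, respectively,

$$
(h',h'')=\pm\frac{\big(2U(x,\eta,w)-\iota,\ -2U(y^k,\eta,w)-\iota\big)}{2K+\iota}
\qquad\text{or}\qquad
(h',h'')=\pm\frac{\big(2U(x,-K,v^d),\ -2z\big)}{2K+\iota}.
$$

By (A.1), the functions $h'$ form a regular family indexed by $t$. The functions $h''$ form a regular family indexed by the last $m$ coordinates of $t$, with $z$ in the role of $\eta$ in the second case. Thus (W2), the Cauchy–Schwarz inequality and Lemma 1 give

$$
E[\sup W(h)]\le\sqrt{4^{n+m}\kappa^nJ\cdot4^mJ}=C.
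$$

By (W3) and Markov's inequality, each of the $2(a+q)$ choices contributes at most $C(1-s^2)^{N/2}$ to the probability of failure. □

### A.2 Proof of Theorem 1

Since $G^k=-\iota$ at $\eta=K$, the set $S^{-\epsilon}$ is empty unless $\iota\ge\epsilon$. If $\epsilon\ge2K$, then $S^\epsilon=[-K,K]\times\mathcal X$. Moreover, any $(z,x)\in S^{-\epsilon}$ forces $z=K$ and $\iota\ge2K$, and so belongs to $S_N^0$. We may therefore assume $0<\epsilon<2K$. Put

$$
\tau:=\frac\epsilon{2K},\qquad \theta:=1-\frac{\tau^2}2\in\Big(\frac12,1\Big),\qquad b:=\frac B{2K}\ge\max\Big\{m,\frac{2LD}K\Big\},
$$

so that $B/\epsilon=b/\tau$. Let $\rho\le1$ be the probability of failure divided by $2(a+q)$.

Comparing power series gives $-\ln(1-s^2)\ge 2s^2/(2-s^2)$. Since $\theta>1/2$, we also have

$$
\frac{s^2}{2-s^2}=\frac{\epsilon^2}{8\theta K^2+8K\iota+2\iota^2}\ge\frac{\epsilon^2}{8\theta(K+\iota)^2}.
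$$

Theorem 2 therefore yields

$$
\rho\le\rho^\theta\le C^\theta\,e^{-\frac{N\epsilon^2}{8(K+\iota)^2}}. \tag{A.2}
$$

It remains to compare $C^\theta$ with $(b/\tau)^{m+n+1}$.

**The case $b\ge2$.** This case includes every model with $m\ge2$. Let $\Gamma:=\sqrt3\,b$. We first check that $C\le\Gamma^{m+n+1}$, which follows from

$$4\kappa\le2b^2+4\le\Gamma^2\qquad\text{and}\qquad4^mJ\le\Gamma^{m+1}.$$

The second inequality is clear for $m=1$. For $m\ge2$ we have $4^mJ\le(\sqrt3\,m)^{m+1}$. This reads $32\le24\sqrt3$ for $m=2$ and $384\le729$ for $m=3$. Each further step multiplies the left side by less than $16$ and the right side by more than $\sqrt3\,e\,(m+1)>16$.

Next, $e^u\ge eu$ and $e\ln\Gamma\ge e\ln(2\sqrt3)>3$ give $\Gamma^{\tau^2}\ge3\tau^2$. Hence $\Gamma^\theta\le\Gamma/(\sqrt3\,\tau)=b/\tau$, and (A.2) gives the required bound.

**The case $b<2$.** Here $m=1$ and $LD<K$, so $\kappa=1$ and $C=2^{n+2}$. If $b/\tau\ge2$, then (A.2) again gives the required bound.

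Suppose that $b/\tau<2$, so that $\epsilon>B/2\ge2LD$. By (A3), $|G^k+\iota|\le2LD<\epsilon$. Thus $G^k<\epsilon$ always, and $G^k<0$ if $S^{-\epsilon}\neq\emptyset$. The dominance constraints therefore cannot cause a failure. Any failure implies $|E_N[u_x]-E[u_x]|\ge\tau$ for some $x$, where $u_x:=(M(x,A)+K)/(2K)\in[0,1]$.

Split $[-D,D]^n$ into $r^n$ equal cubes, with $r=1$ if $b/\tau\le3/2$ and $r=2$ otherwise. On each cube the values $u_x$ differ by at most $\delta:=b/(2r)<\tau$. As in Lemma 1, let $\ell:=\min\{1-\delta,\inf u_x\}$, the infimum being over the points of $\mathcal X$ in the cube. Then $0\le\ell\le1-\delta$ and $0\le u_x-\ell\le\delta$. A failure in this cube thus implies $|E_N[\ell]-E[\ell]|\ge\tau-\delta$.

Hoeffding (1963, Theorem 2) shows that $P(|E_N[\ell]-E[\ell]|\ge\alpha)\le2e^{-2N\alpha^2/c^2}$ for $\alpha>0$ when $\ell$ takes values in an interval of length $c$. Hence

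$$
\rho\le r^n\exp\Big\{-2N\Big(\frac{\tau-\delta}{1-\delta}\Big)^2\Big\}.
$$

- If $r=1$, then $1/2\le\delta\le3\tau/4$, so $\rho\le e^{-N\tau^2/2}$.
- If $r=2$, then $1/4\le\delta\le\tau/2$, so $\rho\le2^ne^{-8N\tau^2/9}$. Therefore $\rho\le\rho^{9/16}\le(3/2)^ne^{-N\tau^2/2}$.

Since $b/\tau>1$ in the first case and $b/\tau>3/2$ in the second, both give $\rho\le(b/\tau)^{n+2}e^{-N\epsilon^2/(8K^2)}$. This implies the required bound.

The sample size statement follows by solving the probability bound for $N$. □
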